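# Abstract representations in ReLU networks beyond target alignment and without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural populations often encode each task variable along a direction that does not depend on the other variables. Wang, Johnston and Fusi proved that such an abstract representation appears at every global minimum of a two-layer ReLU network when the classes are balanced, the labels are eigenvectors of the input kernel, and the inputs are whitened or target-aligned. We relax all three conditions and solve for a representation that takes over when abstraction fails. First, when the constant mode of the kernel is strong, task-irrelevant directions of arbitrary orientation can carry up to $1+\sqrt2$ times the variance of the label directions. We give the threshold in closed form for general strictly convex losses, and prove it optimal among tasks with uncorrelated, sign-symmetric labels. Second, in an explicit region where the constant mode is weak, every active neuron at every global minimum encodes a conjunction of exactly two labels. For $d$ labels, the parallelism score then drops from $1$ to $(2^{d-2}-1)/(2^{d-1}-1)$. The proof uses a strengthening of Szarek's sharp Khintchine inequality. Third, for arbitrary class frequencies and an open set of inputs with no symmetry, the score is $1$ up to an error set by the weight decay and the cost of the biases.

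## I. Introduction

A representation is abstract when changing one task variable moves the population activity in the same direction in every context. This geometry has been recorded in the hippocampus and prefrontal cortex, where it supports generalization to new conditions [2]. It also appears in networks trained on several tasks that share latent variables [3]. Simulations show that its emergence in ReLU networks depends strongly on the inputs [4], so a theory should say which inputs produce it and what the others produce instead.

The closest result is that of Wang, Johnston and Fusi [1]. They consider the square loss with weight decay, balanced classes, and input kernels that have the constant function and the labels as eigenvectors. Let $c_0$ and $c_Y$ be the corresponding eigenvalues, and let $c_\perp$ be the largest remaining one. They prove that all global minima are abstract if $c_0>c_Y\ge c_\perp$, and they also treat some kernels with within-class correlations. They suggest that the solution stops being independent of the remaining eigenvalues once $c_\perp>c_Y$. Later work studies training dynamics under a symmetry assumption on the kernel [5], and modularity in nonnegative affine autoencoders [6].

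Here we show that the abstract solution persists well beyond target alignment, and we locate its limit. We then solve a non-abstract phase for any number of labels. Finally, we remove the eigenvector and balance assumptions.

Section II introduces the model and reduces it to an inequality for one neuron. Section III gives the threshold, Section IV the conjunctive phase, and Section V the result without symmetry. The longer proofs are in the Supplementary Information (SI).

## II. The analytical framework

### A. Data and network model

There are $P$ samples $(\mathbf x^p,\mathbf y^p)$, with $\mathbf y^p\in\{\pm1\}^d$ and $d\ge2$. We treat labels and neural responses as functions on the samples. We write $\mathbb E$ for the sample average, $\langle f,g\rangle=\mathbb E fg$, $\|f\|^2=\mathbb Ef^2$, and $f_\pm=\max(\pm f,0)$.

The network has $M$ hidden neurons with preactivations $h_k=\mathbf a_k\cdot\mathbf x+b_k$. Its representation is $\mathbf r=(h_{k+})_{k\le M}$ and its output is $\mathbf F=W_2\mathbf r=\sum_k\mathbf w_kh_{k+}$. It minimizes

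$$
\mathcal E=\sum_{i=1}^d\mathbb E\,\ell(y_iF_i)+\lambda\sum_{k=1}^M\left(|\mathbf a_k|^2+b_k^2+|\mathbf w_k|^2\right),\qquad\lambda>0. \tag{1}
$$

The loss $\ell$ is differentiable, strictly convex and bounded below, with $\ell'(0)<0$. This includes binary cross-entropy. The model of [1] is the case $\ell(t)=(1-t)^2$, with $\sqrt{\lambda_1\lambda_2}=P\lambda$. Unequal decay strengths in the two layers only multiply $\mathbf r$ by a constant.

Let $K_{pq}=(\mathbf x^p\cdot\mathbf x^q+1)/P$. The least value of $|\mathbf a|^2+b^2$ that produces a preactivation $h$ is

$$
Q(h)=\langle h,K^\dagger h\rangle ,
$$

with $Q=\infty$ outside the range of $K$. Increasing $K$ in the positive semidefinite order decreases $Q$.

A task is *balanced* if each of the $2^d$ classes has $n$ samples. It is *symmetric* if $\mathbb E\,\mathbf y\mathbf y^T=I$ and the samples can be paired so that partners have opposite label vectors. Balanced tasks are symmetric, but symmetric tasks can have unequal or empty classes. A function is *even* if it takes equal values on partners, and *odd* if it takes opposite values. We write $h=e+o$ for the even and odd parts of $h$.

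In Sections III and IV the task is symmetric and, as in [1],

$$
K=c_0\Pi_0+c_Y\Pi_Y+K_\perp,\qquad c_\perp=\|K_\perp\|. \tag{2}
$$

Here $\Pi_0$ and $\Pi_Y$ project onto the constants and onto the span of the labels. The operator $K_\perp\succeq0$ acts on the orthogonal complement, which we call the *nuisance space*, with projector $\Pi_\perp$. The eigenvalue $c_0$ equals $1+|\mathbb E\mathbf x|^2$, and $c_Y>0$ is the input variance along a label direction.

### B. Parallelism score

Suppose all classes occur. For a context $\alpha\in\{\pm1\}^{d-1}$, let $\Delta\mathbf r(i;\alpha)$ be the difference between the class means of $\mathbf r$ at $y_i=1$ and $y_i=-1$, with the other labels equal to $\alpha$. The parallelism score $PS$ is the cosine between $\Delta\mathbf r(i;\alpha)$ and $\Delta\mathbf r(i;\alpha')$, averaged over $i$ and over $\alpha\ne\alpha'$ [1,2]. We set the cosine to zero if either vector vanishes.

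### C. The optimality condition

Put $\mathbf L(f)=\mathbb E[f\mathbf y]$. For a symmetric task, $|\mathbf L(f)|$ is at most the norm of the odd part of $f$. We will look for the best constant $\kappa$ in

$$
|\mathbf L(h_+)|^2\le\kappa\,Q(h). \tag{3}
$$

When $2\lambda<|\ell'(0)|\sqrt\kappa$, define $t_*>0$ by $\ell'(t_*)=-2\lambda/\sqrt\kappa$, and put

$$
b_*=t_*\sqrt\kappa,\qquad \mathcal E_\kappa=d\left[\ell(t_*)+2\lambda t_*/\sqrt\kappa\right].
$$

The next lemma is a form of the usual dual certificate for two-layer networks [1,8,9].

**Lemma 1.** *If every neuron of a network satisfies (3), then $\mathcal E\ge\mathcal E_\kappa$. Equality holds exactly when $\mathbf F=t_*\mathbf y$ and every neuron has input weights of least norm, attains equality in (3), and has $\mathbf w_k=\mathbf L_k/\sqrt\kappa$, where $\mathbf L_k=\mathbf L(h_{k+})$.*

*Proof.* Bound $\ell$ below by its tangent at $t_*$, and use $\mathbb E[\mathbf y\cdot\mathbf F]=\sum_k\mathbf w_k\cdot\mathbf L_k$. This gives

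$$
\mathcal E\ge\mathcal E_\kappa+\lambda\sum_k\left[Q(h_k)-|\mathbf L_k|^2/\kappa+|\mathbf w_k-\mathbf L_k/\sqrt\kappa|^2\right].
$$

By strict convexity, the tangent bound is tight only when $\mathbf F=t_*\mathbf y$. ∎

## III. Abstract representation survives inputs that are less aligned than whitened ones

### A. The threshold

Put $\xi=1+c_Y/c_0$ and

$$
c_*=\min\left\{c_0,\ c_Y\left(\xi+\sqrt{1+\xi^2}\right)\right\},\qquad
\kappa=\begin{cases}c_0c_Y/(c_0+c_Y),&c_0\ge c_Y,\\ (c_0+c_Y)/4,&c_0<c_Y.\end{cases} \tag{4}
$$

The first entry of the minimum applies when $c_0\le3c_Y$. The second applies otherwise, and it always exceeds $(1+\sqrt2)c_Y$. The whitened inputs of [1] have $c_0=(P+1)c_Y$, so they fall under the second entry.

**Theorem 1.** *Assume (2) and $2\lambda<|\ell'(0)|\sqrt\kappa$.*

*(i) If the task is symmetric, $c_\perp<c_*$ and $M\ge2d$, then every global minimum has*

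$$
\mathbf r^p\cdot\mathbf r^q=b_*\left(d+\mathbf y^p\cdot\mathbf y^q\right). \tag{5}
$$

*In particular, $PS=1$ whenever all classes occur. If the task is balanced, every nonzero neuron has activity proportional to some $1\pm y_i$.*

*(ii) Let $K_\perp=c_\perp\Pi_\perp$ with $c_\perp>c_*$. There is a symmetric task, containing all classes, for which no global minimum of width $M\ge2d+1$ has a kernel proportional to (5). If $c_\perp>c_0$, every balanced task has this property. If $c_0\ge c_Y$ and $c_\perp>4\kappa$, so does every balanced task with $n$ large enough.*

Part (i) places no condition on the eigenvectors of $K_\perp$. It strictly contains the region $c_0>c_Y\ge c_\perp$ of [1]. Part (ii) is proved in SI §2.

### B. The optimal neurons and their kernel

The main step is the following lemma, proved in SI §1. Put $\mu=\min(1,c_0/c_Y)$.

**Lemma 2.** *Suppose that one of the following holds:*

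- *(a) $K_\perp\prec c_0\Pi_{\rm even}+c'\Pi_{\rm odd}$ on the nuisance space, for some $c'>0$ with $2/c'\ge1/c_Y-1/c_0$;*
- *(b) $c_\perp<c_*$.*

*Then (3) holds with $\kappa$ as in (4). Equality holds exactly when $h=\mu|\mathbf u|+\mathbf u\cdot\mathbf y$ for some $\mathbf u$ such that $|\mathbf u\cdot\mathbf y|$ is constant over the samples.*

*Proof of Theorem 1(i).* By Lemma 2, the $2d$ neurons

$$
h=\frac{\sqrt{2b_*}}{1+\mu}(\mu\pm y_i),\qquad \mathbf w=\pm\sqrt{\frac{b_*}{2\kappa}}\,\mathbf e_i \tag{6}
$$

satisfy the equality conditions of Lemma 1. Hence every global minimum satisfies them too, and its activities are $h_{k+}=|\mathbf L_k|+\mathbf L_k\cdot\mathbf y$. The condition $\mathbf F=t_*\mathbf y$ becomes

$$
\sum_k|\mathbf L_k|\mathbf L_k=0,\qquad \sum_k\mathbf L_k\mathbf L_k^T=b_*I .
$$

Expanding $\sum_kh_{k+}^ph_{k+}^q$ gives (5). In a balanced task, $(\mathbf u\cdot\mathbf y)^2$ is constant only if $u_iu_j=0$ for all $i\ne j$. ∎

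The same proof applies under condition (a), which covers the tensor-product kernels of [1]. In those kernels $c_0>c_Y$. The nuisance modes that are identical in all classes are even and have eigenvalues below $c_0$, and the other nuisance modes have eigenvalues at most $c_Y$.

## IV. Pairwise conjunctions emerge when the constant mode is weak

### A. The optimal representation

**Theorem 2.** *Let the task be balanced, and let every product $y_iy_j$ with $i\ne j$ be an eigenvector of $K_\perp$ with eigenvalue $c_\perp$. Suppose that*

$$
c_0<c_\perp\le c_Y,\qquad 2c_\perp\le3c_0+c_Y .
$$

*Put $\kappa=(c_0+2c_Y+c_\perp)/8$, and assume $2\lambda<|\ell'(0)|\sqrt\kappa$ and $M\ge2d+6$. At every global minimum, every nonzero neuron has activity proportional to $(1\pm y_i)(1\pm y_j)$ for some $i\ne j$, and*

$$
\mathbf r^p\cdot\mathbf r^q=\sum_{i<j}\beta_{ij}(1+y_i^py_i^q)(1+y_j^py_j^q),\qquad \sum_{j\ne i}\beta_{ij}=b_*\ \text{ for every }i, \tag{7}
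$$

*with $\beta_{ij}=\beta_{ji}\ge0$. Every global minimum has the same score,*

$$
PS=\frac{2^{d-2}-1}{2^{d-1}-1}.
$$

For example, take centered inputs with the same variance $\sigma^2$ in all $P-1$ directions. Then $c_0=1$ and $c_Y=c_\perp=\sigma^2$. Theorem 1 gives $PS=1$ for $\sigma^2<1$. For $1<\sigma^2\le3$, the score is $0$ with two labels, $1/3$ with three, and approaches $1/2$ as $d$ grows.

### B. Pairs are selected by a Khintchine inequality

Szarek [10] proved that a sum of independent random signs with unit variance satisfies $\mathbb E|z|\ge1/\sqrt2$. A ReLU neuron can switch off the samples on which $z$ is small, so we need a stronger statement. It is proved in SI §3.

**Lemma 3.** *Let $z=\mathbf u\cdot\mathbf y$, where $|\mathbf u|=1$ and the $y_i$ are independent uniform signs. For $0<\tau\le\sqrt2/3$,*

$$
\mathbb E\min(z^2/\tau,\,|z|)\ge1/\sqrt2 .
$$

*Equality holds exactly when $\mathbf u$ has two nonzero entries, both of modulus $1/\sqrt2$.*

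*Proof of Theorem 2.* Fix a unit vector $\mathbf u$, and put $z=\mathbf u\cdot\mathbf y$ and $m=\mathbb Eh$. The odd part of $h_+$ has modulus at most $(e+|o|)_+/2$. Since $c_\perp\le c_Y$, we obtain

$$
2\langle z,h_+\rangle-Q(h)\le\mathbb E\left[|z|(e+|o|)_+-\frac{o^2}{c_Y}-\frac{e^2}{c_\perp}\right]-\left(\frac1{c_0}-\frac1{c_\perp}\right)m^2 .
$$

Put

$$
\nu=\frac{c_\perp-c_0}{2\sqrt2\,c_\perp},\qquad \tau=\frac{4c_\perp\nu}{c_Y+c_\perp}\le\frac{\sqrt2}3 .
$$

The last term, with its sign, is at most $-2\nu\,\mathbb Ee+\nu^2c_0c_\perp/(c_\perp-c_0)$. Move $-2\nu e$ inside the bracket and maximize pointwise over $e$ and $o$. The two branches of the positive part give

$$
\max\left\{c_\perp\nu^2,\ \frac{c_Yz^2}4+c_\perp\Big(\frac{|z|}2-\nu\Big)^2\right\}
=c_\perp\nu^2+\frac{c_Y+c_\perp}4\left[z^2-\min(z^2,\tau|z|)\right].
$$

Lemma 3 now yields

$$
2\langle z,h_+\rangle-Q(h)\le\frac{c_\perp^2\nu^2}{c_\perp-c_0}+\frac{c_Y+c_\perp}4-\frac{c_\perp\nu}{\sqrt2}=\kappa .
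$$

Optimizing over $\mathbf u$ and over the scale of $h$ gives (3).

Equality forces $z=(sy_i+s'y_j)/\sqrt2$ for some signs $s,s'$. Where $z=0$, the pointwise maximizer is $o=0$, $e=-c_\perp\nu$. Where $|z|=\sqrt2$, it is $|o|=c_Y/\sqrt2$, $e=(c_0+c_\perp)/(2\sqrt2)$, and equality in the first step gives $o$ the sign of $z$. Thus $h$ is a positive multiple of

$$
c_0+c_Y(sy_i+s'y_j)+c_\perp ss'y_iy_j . \tag{8}
$$

Conversely, (8) attains equality in (3). Its positive part is $2\kappa(1+sy_i)(1+s'y_j)$, so $|\mathbf L|^2=8\kappa^2$, and its cost is $Q=8\kappa$.

Consider a network of such neurons, with $\mathbf w_k=\mathbf L_k/\sqrt\kappa$. Write their activities as $\gamma_k(1+sy_i)(1+s'y_j)$, and let $\beta_{ij}^{ss'}$ be the sum of $\gamma_k^2$ over the neurons of that type. Then

$$
\sqrt\kappa\,F_i=\sum_{j\ne i}\sum_{s,s'}\beta_{ij}^{ss'}\left(s+y_i+ss'y_j+s'y_iy_j\right).
$$

If $\mathbf F=t_*\mathbf y$, the coefficients of $y_j$ and $y_iy_j$ in $F_i$ vanish, as does that of $y_iy_j$ in $F_j$. These three conditions force the four numbers $\beta_{ij}^{ss'}$ to share a value $\beta_{ij}/4$. The remaining condition is $\sum_j\beta_{ij}=b_*$. It can be met by a perfect matching of the labels when $d$ is even, and by a triangle plus a matching when $d$ is odd. This takes at most $2d+6$ neurons, so Lemma 1 applies and gives (7).

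Finally, (7) implies

$$
\Delta\mathbf r(i;\alpha)\cdot\Delta\mathbf r(i;\alpha')=4\sum_{j\ne i}\beta_{ij}(1+\alpha_j\alpha'_j).
$$

Each of these vectors therefore has squared norm $8b_*$. The average of $\alpha_j\alpha_j'$ over distinct contexts is $-1/(2^{d-1}-1)$, which gives the score. ∎

## V. Abstract representation emerges without symmetry of inputs or labels

We now drop (2) and use the square loss. The class frequencies are arbitrary, subject to a lower bound $\pi_0>0$, so the labels may be biased and correlated. Put $\bar{\mathbf x}=\mathbb E\mathbf x$ and

$$
G_{pq}=(\mathbf x^p-\bar{\mathbf x})\cdot(\mathbf x^q-\bar{\mathbf x})/P .
$$

Let $V$ be the span of the centered labels. We assume that $V\subseteq\operatorname{Range}G$ and that, for some $c>0$,

$$
\|G\|\le\Lambda c,\qquad \|cG^\dagger v-v\|_\infty\le\epsilon\,\mathbb E|v|\quad\text{for all }v\in V, \tag{9}
$$

where

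$$
0\le\epsilon<\frac13,\qquad 1\le\Lambda<\frac{2(1-2\epsilon)}{1-\epsilon}.
$$

Whitened inputs satisfy (9) with $\epsilon=0$ and $\Lambda=1$, whatever the labels. The choice $\epsilon=1/5$, $\Lambda=4/3$ admits an open set of inputs around them.

**Theorem 3.** *Assume (9) and $M\ge2d$.*

*(i) Every global minimum of (1) satisfies*

$$
1-PS\le C\Delta,\qquad \Delta=c+|\bar{\mathbf x}|^2+\lambda/\sqrt c,
$$

*where $C$ depends only on $d,\pi_0,\epsilon,\Lambda$.*

*(ii) If a network minimizes $\sum_k(|\mathbf a_k|^2+|\mathbf w_k|^2)$ subject to $\mathbf F=\mathbf y$, then $\mathbf r$ is exactly an affine function of $\mathbf y$, and $PS=1$.*

The misalignment $\epsilon$ does not appear in $\Delta$. It can stay fixed while the error tends to zero. The proof, in SI §4, shows that rectification cannot improve on a linear network under (9).

Random inputs provide an example. Fix $d$ and $\pi_0$, and draw the $\mathbf x^p$ independently from $N(0,I/d_X)$. On mean-zero functions, $PG$ is a Wishart matrix, so $\|PG-I\|=O(\sqrt{P/d_X})$ with high probability [15]. For each centered label $v$, rotation invariance makes the component of $(PG)^{-1}v$ orthogonal to $v$ uniformly oriented. With high probability, its supremum is then $O(\sqrt{\log P})$ times its root mean square. Hence (9) holds with $c=1/P$ once $d_X\ge C'P\log P$, and

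$$
1-PS=O\big(1/P+\lambda\sqrt P\big).
$$

## VI. Discussion

Target alignment, balance and exact eigenvectors are not needed for the abstract optimum found in [1]. When the constant mode is strong, the solution withstands task-irrelevant directions with more than twice the label variance. When that mode is weak, rescaling the inputs can replace modular neurons by pairwise conjunctions. In that phase the kernel is not unique for $d\ge4$, yet all global minima have the same parallelism score.

Several earlier studies address related transitions. Whittington and Dorrell [7] compare the costs of a linear and a conjunctive solution for a task with four inputs. Dorrell, Latham and Whittington [6] give necessary and sufficient conditions for modularity when the encoder is affine and constrained to be nonnegative. Our neurons can have negative preactivations, and these produce both the second threshold in (4) and the truncation in Lemma 3. Yang, Saxe and Latham [5] solve the dynamics of abstraction in linear networks, and extend the analysis to nonlinear networks with Gaussian preactivations. Hong and Ling [14] study how neural collapse in shallow networks depends on the data.

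The proof of Lemma 3 adapts Haagerup's Fourier method [11]. Known stability versions of Szarek's inequality [12,13] add a deficit term to the bound on $\mathbb E|z|$. Lemma 3 instead lowers the integrand and keeps the sharp constant.

Some questions remain open. For balanced tasks with $c_0>3c_Y$, the threshold valid for all $d$ and $n$ is located only between $c_*$ and $4\kappa$, which differ by a factor below $1.66$. Extending Lemma 3 to $\tau=1/\sqrt2$ would remove the condition $2c_\perp\le3c_0+c_Y$ from Theorem 2, but we have not proved this. All our results concern global minima of two-layer ReLU networks, and they do not show that gradient descent reaches these minima.

## Supplementary Information

### SI §1. Proof of Lemma 2

Replace $K_\perp$ by the upper bound in (a), or by $c_*\Pi_\perp$ in (b), and let $\bar Q$ be the resulting cost. Then $Q(h)\ge\bar Q(h)$, strictly unless $h$ is affine in $\mathbf y$. We first prove (3) for $\bar Q$.

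**Condition (a).** Let $\rho=\operatorname{sgn}(eo)\min(|e|,|o|)$, which is the odd part of $|h|$. Since $2h_+=h+|h|$,

$$
2\mathbf L(h_+)=\mathbf L(h)+\mathbf L(\rho). \tag{10}
$$

If $c_0\le c_Y$, the Cauchy–Schwarz inequality gives

$$
2|\mathbf L(h_+)|\le|\mathbf L(h)|+\|e\|\le\sqrt{(c_0+c_Y)\bar Q(h)} .
$$

If $c_0>c_Y$, put $g=(1/c_Y-1/c_0)/2\le1/c'$. Both $1/c_0+g$ and $1/c_Y-g$ equal $1/(2\kappa)$, so

$$
\bar Q(h)\ge\frac{\|e\|^2}{c_0}+g\|o\|^2+\frac{|\mathbf L(h)|^2}{2\kappa}
\ge\frac{\|\rho\|^2+|\mathbf L(h)|^2}{2\kappa}\ge\frac{|\mathbf L(h_+)|^2}{\kappa}.
$$

**Condition (b).** If $c_0\le3c_Y$, this is (a) with $c'=c_0$. Otherwise, scale $K$ so that $c_*=1$, and put

$$
a=1/c_0<1,\qquad A=1+a,\qquad B=1/c_Y-1 .
$$

The definition of $c_*$ gives $B^2=2A$, so $A<B<2$. Also $\kappa=1/(A+B)$. With $m=\mathbb Eh$,

$$
\bar Q(h)=Q_0(h)+B|\mathbf L(h)|^2,\qquad Q_0(h)=\|h\|^2-(1-a)m^2 . \tag{11}
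$$

Define $\phi_\theta(x)=x_+-\theta x$. We claim that, for $m\ge0$ and $1/2\le\theta\le1$,

$$
|\mathbf L(\phi_\theta(h))|^2\le C(\theta)Q_0(h),\qquad C(\theta)=\max\left\{\frac{(1-\theta)^2}A,\frac{\theta^2}2\right\}. \tag{12}
$$

Since $m\ge0$, we have $\operatorname{Var}e\ge\mathbb Ee_-^2$, and therefore

$$
Q_0=\|o\|^2+a\|e\|^2+(1-a)\operatorname{Var}e\ge\mathbb E\left[o^2+ae^2+(1-a)e_-^2\right].
$$

Put $\omega=|\phi_\theta(e+o)-\phi_\theta(e-o)|/2$. It suffices to bound $\omega^2$ pointwise by $C(\theta)$ times the last bracket. We may take $o\ge0$.

- If $e<0$, then $0\le\phi_\theta(x)\le\theta|x|$ gives $\omega^2\le\theta^2(e^2+o^2)/2$.
- If $o\le e$, then $\omega=(1-\theta)o$ and $Ao^2\le o^2+ae^2$.
- If $0\le e<o$, then $2\omega=|e-(2\theta-1)o|$. Either $\omega\le(1-\theta)e$, and we use $Ae^2\le o^2+ae^2$, or $\omega\le\theta o/2$.

This proves (12).

We now use $\mathbf L(h_+)=\theta\mathbf L(h)+\mathbf L(\phi_\theta(h))$. For $m\ge0$, choose $\theta=B/(A+B)$. Both entries of $C(\theta)$ then equal $A/(A+B)^2$, and Cauchy–Schwarz gives

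$$
|\mathbf L(h_+)|^2\le\left(\theta^2/B+C(\theta)\right)\bar Q(h)=\kappa\bar Q(h).
$$

For $m<0$, choose $\theta=\sqrt{AB}/(A+B)\le1/2$. Since $\phi_\theta(h)=\phi_{1-\theta}(-h)$, we can apply (12) to $-h$. The inequalities $A+B-\sqrt{AB}\le B$ and $B^2/2\le B$ give $C(1-\theta)=B/(A+B)^2$. Hence $\theta^2/B+C(1-\theta)=\kappa$, and (3) follows again.

**Equality.** Equality for $Q$ requires $h=m+\mathbf u\cdot\mathbf y$, with $\mathbf u\ne0$ unless $h=0$. By (10),

$$
4|\mathbf L(h_+)|^2\le\left(|\mathbf u|+\min(|m|,|\mathbf u|)\right)^2\le4\kappa\left(\frac{m^2}{c_0}+\frac{|\mathbf u|^2}{c_Y}\right). \tag{13}
$$

Maximizing over $|m|/|\mathbf u|$ shows that the second inequality is tight only when $|m|=\mu|\mathbf u|$. The first is then tight only if $|\rho|\equiv|m|$ and $\rho=\mu\,\mathbf u\cdot\mathbf y$. This means that $|\mathbf u\cdot\mathbf y|\equiv|\mathbf u|$ and $m>0$. Substitution proves the converse. ∎

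### SI §2. Proof of Theorem 1(ii)

**One violation of (3) suffices.** Suppose a network has kernel $b(d+\mathbf y^p\cdot\mathbf y^q)$. Its activities lie in the range of this kernel, so $h_{k+}=m_k+\mathbf L_k\cdot\mathbf y$, with

$$
\sum_km_k^2=bd=\sum_k|\mathbf L_k|^2 .
$$

Nonnegativity and symmetry give $m_k\ge\max|\mathbf L_k\cdot\mathbf y|\ge|\mathbf L_k|$, so both inequalities are equalities. Each nonzero activity is therefore a multiple of $1+\zeta$, where $\zeta$ is a linear function of $\mathbf y$ with values $\pm1$.

Average $h_k$ over the two level sets of $\zeta$. This preserves $h_{k+}$. It does not increase $Q$, because it is the projection onto an invariant subspace of $K$. By (13), all neurons of the network satisfy (3), and Lemma 1 gives $\mathcal E\ge\mathcal E_\kappa$.

The network (6) has objective $\mathcal E_\kappa$. Suppose some $h$ violates (3), and put $\mathbf L=\mathbf L(h_+)$. Adding a neuron with preactivation $\sqrt t\,h$ and output weight $\sqrt{t/\kappa}\,\mathbf L$ changes the objective by

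$$
t\lambda\left[Q(h)-|\mathbf L|^2/\kappa\right]+o(t),
$$

which is negative for small $t$. It remains to construct violations.

**Balanced tasks with $c_\perp>c_0$.** If $c_0\ge c_Y$, take $h=(1+y_1)(1+y_2)$. Then $|\mathbf L|^2=2$ and $Q=1/c_0+2/c_Y+1/c_\perp<2/\kappa$. If $c_0<c_Y$, take (8) with $c_\perp$ replaced by $c'=\min(c_\perp,c_Y)$. Then $|\mathbf L|^2/Q\ge(c_0+2c_Y+c')/8>\kappa$.

**Symmetric tasks with $c_*<c_\perp\le c_0$.** Scale so that $c_\perp=1$, and define $a,A,B$ as in SI §1. Now $Q$ is given by (11), with $B^2>2A$.

For a large integer $s$, put $d=s^2+2$ and $p=2/(d^2-s^2)$. With probability $1-p$, let $\mathbf y$ be uniform on $\{\sum_iy_i=\pm s\}$. With probability $p$, let it be uniform on $\{\pm\mathbf 1\}$. The labels are exchangeable and $\mathbb E(\sum_iy_i)^2=d$, so they are uncorrelated. The probabilities are rational, so a finite symmetric task realizes them.

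Put $\zeta=\sum_iy_i/s$ and $\varepsilon=p(d/s)^2$. As $s\to\infty$, we have $\varepsilon\to0$, and both $p$ and $pd/s$ are $o(\varepsilon)$. Let $h=1+\zeta$ on the first set, $h=-Bd/s$ at $\mathbf 1$, and $h=0$ at $-\mathbf 1$. By exchangeability, $|\mathbf L(f)|^2=\langle\zeta,f\rangle^2/\|\zeta\|^2$ for $f=h$ and $f=h_+$. Up to $o(\varepsilon)$,

$$
m=1,\qquad\|h\|^2=2+\frac{B^2\varepsilon}2,\qquad|\mathbf L(h)|^2=1-(1+B)\varepsilon,\qquad|\mathbf L(h_+)|^2=1-\varepsilon .
$$

Hence

$$
Q(h)-|\mathbf L(h_+)|^2/\kappa=\varepsilon\left(A-B^2/2\right)+o(\varepsilon)<0 .
$$

Mixing in a small enough proportion of a balanced task, with $h=0$ on the new samples, makes all classes present and preserves this inequality.

**Balanced tasks with $c_0\ge c_Y$ and $c_\perp>4\kappa$.** Scale so that $c_\perp=1$, and put $\beta=1/\kappa-2>2$ and $p=1/n$. Take $h=1+y_1$, except that $h=-\beta$ on one sample in each class with $y_1=1$. Then $|\mathbf L(h_+)|=1-p$ and

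$$
Q(h)=2(1-p)+p\beta^2/2+\beta(1-p-p\beta/2)^2 .
$$

Thus $Q(h)-|\mathbf L(h_+)|^2/\kappa=p(2-\beta^2/2)+O(p^2)$, which is negative for large $n$. ∎

### SI §3. Proof of Lemma 3

The stated vectors give equality. By monotonicity in $\tau$, it suffices to prove strict inequality for all other vectors at $\tau=\sqrt2/3$.

**One large coefficient.** Suppose $a=|u_1|>1/\sqrt2$. Put $R=\sum_{i>1}u_iy_i$ and $D=|R|-a$. Given $R$, the value of $|z|$ is $|R|+a$ or $|D|$, with equal probability. Since $\mathbb ED^2=1-2a\,\mathbb E|R|$,

$$
\mathbb E\min(z^2/\tau,|z|)=\frac a2+\frac1{4a}+\frac12\mathbb E\left[\min(D^2/\tau,|D|)-\frac{D^2}{2a}\right].
$$

The first two terms sum to more than $1/\sqrt2$. Put $x=|R|/a$. As $\tau\le a$, the bracket is at least $a\,q(x)$, where

$$
q(x)=\min\left((x-1)^2,|x-1|\right)-\tfrac12(x-1)^2 .
$$

We claim that $36\,q(x)\ge(x^2-1)^2(5-x^2)$. For $x\le2$, this follows from

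$$
(x+1)^2(5-x^2)\le2(x^2+1)(5-x^2)\le18 .
$$

For $x\ge2$, the claim reads $18(3-x)\ge(x-1)(x+1)^2(5-x^2)$. On $[2,\sqrt5]$, the left side exceeds $13$ and the right side is below $13$. On $[\sqrt5,3]$, the left side is nonnegative and the right side is nonpositive. For $x\ge3$, the right side is at most $-32(x^2-5)\le18(3-x)$.

It remains to show that $\mathbb E[Y^2(4a^2-Y)]\ge0$ for $Y=R^2-a^2$. Put $\sigma^2=\mathbb ER^2<a^2$ and $Y_0=R^2-\sigma^2$. Summing over ordered distinct indices larger than $1$,

$$
\mathbb EY_0^2=2\sum u_i^2u_j^2,\qquad \mathbb EY_0^3=8\sum u_i^2u_j^2u_k^2\le4\sigma^2\,\mathbb EY_0^2 .
$$

Since $Y$ is $Y_0$ minus a positive constant, $\mathbb EY^3\le\mathbb EY_0^3\le4a^2\,\mathbb EY^2$, as required.

**No large coefficient.** Suppose $u_i^2\le1/2$ for all $i$, and discard the zero coefficients. Put $\eta=\sqrt2$, and define an even function $\chi$ by

$$
\chi(x)=\begin{cases}3x^2/\eta-7x^3/(3\eta^2),&0\le x\le\eta/2,\\ x-(\eta-x)_+^3/(3\eta^2),&x\ge\eta/2.\end{cases}
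$$

Then $\chi(x)\le\min(x^2/\tau,|x|)$, because $1/\tau=3/\eta$ and $3t-7t^2/3\le1$ for all $t$. The function $\chi$ is $C^2$, with

$$
\chi''=4T_{\eta/2}-2T_\eta,\qquad T_w(x)=(1-|x|/w)_+/w .
$$

The Fourier transform of $\chi''$ is

$$
k(t)=2\,\frac{\sin^2\vartheta}{\vartheta^2}\,(1+\sin^2\vartheta)\ge0,\qquad\vartheta=\eta t/4 .
$$

Hence $\chi(x)=\pi^{-1}\int_0^\infty(1-\cos tx)\,k(t)\,t^{-2}\,dt$. Following Haagerup [11], we use the weighted AM–GM inequality

$$
\prod_i\cos(u_it)\le\sum_iu_i^2\,|\cos(u_it)|^{1/u_i^2}
$$

to obtain

$$
\mathbb E\chi(z)\ge\sum_iu_i^2\,\Phi(u_i^{-2}),\qquad
\Phi(s)=\frac1\pi\int_0^\infty\left(1-|\cos(t/\sqrt s)|^s\right)\frac{k(t)}{t^2}\,dt .
$$

We show that $\Phi(s)\ge1/\sqrt2$ for $s\ge2$, strictly for $s>2$. This will complete the proof.

Let $H(s)$ be the same integral with $k$ replaced by $2$. Haagerup [11] evaluates it as

$$
H(s)=\frac{2\,\Gamma(\frac{s+1}2)}{\sqrt{\pi s}\,\Gamma(\frac s2)}=\sqrt{\frac2\pi}\prod_{j\ge0}\left(1-\frac1{(s+2j+1)^2}\right)^{1/2}. \tag{14}
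$$

In particular, $H$ is increasing, $H(2)=1/\sqrt2$, and $H(8)=35/(32\sqrt2)$.

Expand $|\cos\theta|^s=\sum_{j\in\mathbb Z}\gamma_je^{2ij\theta}$, and put $\delta=2/\sqrt s$. The function is $C^2$, so $\sum|j\gamma_j|<\infty$, and termwise integration gives

$$
\Phi(s)=\sum_j\gamma_j\chi(j\delta),\qquad H(s)=\sum_j\gamma_j|j\delta| .
$$

The function is also nonnegative, so $|\gamma_j|\le\gamma_0$, and the beta integral gives $\gamma_0=\delta H(s)/2$. Let $\psi(x)=|x|-\chi(x)$. It is nonnegative and vanishes at $0$ and for $|x|\ge\eta$. Therefore

$$
\Phi(s)\ge H(s)\Big(1-\delta\sum_{j\ge1}\psi(j\delta)\Big). \tag{15}
$$

*The case $s\ge8$.* We have $\hat\psi(t)=(k(t)-2)/t^2$ and $\hat\psi(0)=1/6$. At $t=2\pi j/\delta$ with $j\ne0$, we have $|\vartheta|\ge\pi$, so $k(t)<2$. Poisson summation gives $\delta\sum_{j\in\mathbb Z}\psi(j\delta)\le1/6$. By (15),

$$
\Phi(s)\ge\frac{11}{12}H(8)=\frac{385}{384\sqrt2}>\frac1{\sqrt2}.
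$$

*The case $2\le s\le8$.* Put $x=\sqrt{2/s}\in[1/2,1]$ and $w=1-x$. Only $j=1$ contributes to (15), and $\delta\psi(\delta)=\frac23xw^3\le w/12$. In (14), keep the first factor and bound the others by their values at $s=2$. Using $1/(s+1)\le x/3$, we get

$$
2H(s)^2\ge\frac98\left(1-\frac{x^2}9\right)\ge1+\frac{3w}{16}.
$$

Therefore

$$
2\Phi(s)^2\ge\left(1+\frac{3w}{16}\right)\left(1-\frac w6\right)=1+\frac w{48}-\frac{w^2}{32},
$$

which exceeds $1$ for $0<w\le1/2$. ∎

### SI §4. Proof of Theorem 3

Put $A=G^\dagger$, $\alpha=1/\Lambda$, and $\rho=1-\alpha+\epsilon/(1-2\epsilon)$. The restriction on $\Lambda$ says that $\rho<\alpha$, so $\delta=\alpha-\rho^2/\alpha$ is positive.

**A single-neuron inequality.** We claim that, for every $v\in V$ and every preactivation $h$,

$$
\langle h,Ah\rangle+\langle v,Av\rangle-2\langle Av,h_+\rangle\ge\frac\delta c\operatorname{Var}(h_+-v). \tag{16}
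$$

Scale so that $c=1$, and put $f=h_+-v$ and $\eta=Av-v$. The centered part of $h-v=f-h_-$ lies in the range of $G$. Hence the left side of (16) is

$$
\langle h-v,A(h-v)\rangle-2\langle Av,h_-\rangle\ge\alpha\operatorname{Var}(f-h_-)-2\langle v,h_-\rangle-2\langle\eta,h_-\rangle .
$$

Since $h_+h_-=0$, we have $\langle v,h_-\rangle=-\mathbb Eh_+\,\mathbb Eh_--\operatorname{Cov}(f,h_-)$. The lower bound becomes

$$
\alpha\left(\operatorname{Var}f+\operatorname{Var}h_-\right)+2(1-\alpha)\operatorname{Cov}(f,h_-)+2\left(\mathbb Eh_+\,\mathbb Eh_--\langle\eta,h_-\rangle\right).
$$

If $\mathbb Eh_+\ge\epsilon\,\mathbb E|v|$, the last term is nonnegative by (9). Otherwise, writing $\operatorname{sd}$ for the standard deviation,

$$
\operatorname{sd}f\ge\mathbb E|v|-\mathbb E|h_+-\mathbb Eh_+|\ge\mathbb E|v|-2\,\mathbb Eh_+\ge(1-2\epsilon)\,\mathbb E|v| .
$$

As $\eta$ has mean zero, it follows that $\langle\eta,h_-\rangle\le\frac{\epsilon}{1-2\epsilon}\operatorname{sd}f\,\operatorname{sd}h_-$. In both cases the lower bound is at least

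$$
\alpha\left(\operatorname{Var}f+\operatorname{Var}h_-\right)-2\rho\operatorname{sd}f\,\operatorname{sd}h_-\ge\delta\operatorname{Var}f .
$$

This proves (16).

**A lower bound on the weights.** From here on, implied constants depend only on $d,\pi_0,\epsilon,\Lambda$. Let $S$ be the positive square root of the matrix $(\langle y_i,Ay_j\rangle)_{ij}$. The label covariance has eigenvalues in $[2^d\pi_0,d]$, and (9) gives $|c\langle v,Av\rangle-\|v\|^2|\le\epsilon\|v\|^2$ on $V$. The eigenvalues of $S$ are therefore of order $c^{-1/2}$.

Put $\tilde{\mathbf y}=\mathbf y-\mathbb E\mathbf y$ and $\mathbf Z=S^{-1}A\mathbf y$. Then $\mathbb E[\mathbf Z\cdot\mathbf y]=\operatorname{tr}S$ and $\mathbb E|\mathbf Z|^2=O(1/c)$.

Apply (16) to neuron $k$ with $v=\mathbf w_k^TS^{-1}\tilde{\mathbf y}$. Here $\langle v,Av\rangle=|\mathbf w_k|^2$ and $\langle h_k,Ah_k\rangle\le|\mathbf a_k|^2$. Summing over $k$ gives

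$$
\sum_k\left(|\mathbf a_k|^2+|\mathbf w_k|^2\right)\ge2\,\mathbb E[\mathbf Z\cdot\mathbf F]+\frac\delta c\,\mathbb E|\mathbf r'|^2,\qquad \mathbf r'=\mathbf r-\mathbb E\mathbf r-W_2^TS^{-1}\tilde{\mathbf y}. \tag{17}
$$

**A matching network.** Let $(s_j,\mathbf q_j)$ be the orthonormal eigenpairs of $S$. Take the $2d$ neurons

$$
h=\frac{\sqrt d\pm\mathbf q_j\cdot\mathbf y}{\sqrt{2s_j}}\ge0,\qquad\mathbf w=\pm\sqrt{s_j/2}\;\mathbf q_j ,
$$

each with the least value of $|\mathbf a|$. They give $\mathbf F=\mathbf y$ and $|\mathbf a|^2=|\mathbf w|^2=s_j/2$, for a total weight cost of $2\operatorname{tr}S$. By (17), every least-norm interpolant has $\mathbf r'=0$. Its coding vectors are nonzero, because $W_2\Delta\mathbf r(i;\alpha)=2\mathbf e_i$. This proves (ii).

**Penalized biases and positive weight decay.** The biases $b=\mathbb Eh-\mathbf a\cdot\bar{\mathbf x}$ of the matching network satisfy $b^2=O\big((c+|\bar{\mathbf x}|^2)/\sqrt c\big)$. Hence

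$$
\min\mathcal E\le2\lambda\operatorname{tr}S+O(\lambda\Delta/\sqrt c).
$$

On the other hand, completing the square and using (17) gives

$$
\mathcal E\ge2\lambda\operatorname{tr}S-\lambda^2\,\mathbb E|\mathbf Z|^2+\mathbb E|\mathbf F-\mathbf y+\lambda\mathbf Z|^2+\frac{\lambda\delta}c\,\mathbb E|\mathbf r'|^2 .
$$

We may assume that $\Delta$ is below a small constant, since (i) is trivial otherwise. Comparing the two bounds at a global minimum yields

$$
\mathbb E|\mathbf r'|^2=O(\sqrt c\,\Delta),\qquad \mathbb E|\mathbf F-\mathbf y|^2=O(\Delta^2),\qquad \|W_2\|_F^2\le\mathcal E/\lambda=O(c^{-1/2}).
$$

Every class has frequency at least $\pi_0$. The first estimate therefore shows that two coding vectors for the same label differ by $O(c^{1/4}\Delta^{1/2})$. The second gives $W_2\Delta\mathbf r(i;\alpha)=2\mathbf e_i+O(\Delta)$. With the third, each coding vector has norm at least a constant times $c^{1/4}$. Finally,

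$$
1-\cos(\mathbf p,\mathbf q)\le\frac{|\mathbf p-\mathbf q|^2}{2|\mathbf p||\mathbf q|}
$$

gives $1-PS=O(\Delta)$. ∎
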